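# Cluster Constraints in Bayesian Network Structure Learning: Hardness That Survives Stronger Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programming solvers for Bayesian network structure learning (BNSL) enforce acyclicity through *cluster constraints*. Cussens, Järvisalo, Korhonen, and Bartlett proved that finding a violated cluster constraint is NP-hard, even when parent sets have size at most two. This leaves open whether some stronger but tractable relaxation implies all cluster constraints, as the Lovász theta body does for the clique inequalities. We give two negative answers, both for parent sets of size at most two. (i) It is NP-hard to distinguish points that violate a cluster constraint from points that satisfy *every* score-equivalent facet inequality. Hardness therefore extends to each class of such cuts that contains the cluster constraints, including the $k$-cluster and matroid inequalities. (ii) Unconditionally, *every* linear or semidefinite relaxation on $n$ nodes that implies the cluster constraints has size $2^{n^{\Omega(1)}}$. This holds with arbitrary auxiliary variables, and even if the right-hand sides are weakened from $1$ to $n^{-c}$ for a constant $c>0$.

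## 1. Introduction

Bayesian networks describe joint probability distributions by means of acyclic digraphs, and choosing the digraph from data is a basic task in machine learning. In score-based structure learning, each choice of parents for a node has a score, and one seeks an acyclic digraph of maximum total score. The problem is NP-hard (Chickering, 1996), but many instances can be solved exactly by integer programming (IP), notably with the GOBNILP system (Cussens, 2011).

The IP approach rests on the cluster constraints of Jaakkola, Sontag, Globerson, and Meila (2010). There are exponentially many of these, so they are generated as cutting planes. Cussens, Järvisalo, Korhonen, and Bartlett (2017) showed that the associated separation problem is NP-hard for parent sets of size at most two. Closely related hardness results were later obtained in database theory, for inequalities over step functions (Hannula, 2024; Im, Moseley, Ngo, & Pruhs, 2025). Larger classes of cuts are also known: the $k$-cluster inequalities (Cussens, 2011), the matroid inequalities (Studený, 2015), and the score-equivalent facets, which include both (Cussens, Haws, & Studený, 2017).

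Hardness of separation does not in general pass from a class of cuts to a larger class. The clique inequalities for stable sets are NP-hard to separate, yet one small semidefinite relaxation, the theta body, implies all of them (Grötschel, Lovász, & Schrijver, 1988). A similar relaxation for BNSL would give a solver the full strength of the cluster constraints without having to separate them. The known hardness results do not exclude this, and neither would lower bounds for any one particular polytope.

We contribute the following.

- In Section 4 we show that it is NP-hard to tell whether a point violates a cluster constraint or satisfies all score-equivalent facet inequalities (Theorem 5). This contains the theorem of Cussens, Järvisalo, et al. as a special case and covers all the larger classes above.
- In Section 5 we treat arbitrary valid inequalities. Every semidefinite relaxation that implies the cluster constraints, even with right-hand side $n^{-c}$, has size at least $2^{n^c}$ (Theorem 11). No complexity assumption is needed. To our knowledge, no superpolynomial bound of this kind has been given before, even for linear relaxations.

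Sections 2 and 3 first set up the IP formulation and the relaxations we study.

## 2. The Integer Programming Approach to BNSL

Let $V$ be a set of $n$ nodes. Each $i\in V$ has a list $\mathcal P(i)$ of permitted parent sets $J\subseteq V\setminus\{i\}$, which includes $\emptyset$. We write $\kappa$ for the largest size of a permitted parent set. There is one *family variable* $x_{i\leftarrow J}$ for each $J\in\mathcal P(i)$, and a digraph is encoded by setting $x_{i\leftarrow J}=1$ exactly when $J$ is the parent set of $i$.

The *digraph polytope* $P_{\mathrm G}$ consists of the $x\ge0$ that satisfy the convexity constraints $\sum_Jx_{i\leftarrow J}=1$ for all $i$. A *cluster* is a set $C\subseteq V$ with $|C|>1$, and its *cluster constraint* is
$$\sigma_C(x):=\sum_{i\in C}\ \sum_{J:\,J\cap C=\emptyset}x_{i\leftarrow J}\ \ge\ 1. \tag{1}$$
For a digraph, $\sigma_C$ counts the nodes of $C$ that have no parent in $C$. The *cluster polytope* $P_{\mathrm{CLUSTER}}$ is the part of $P_{\mathrm G}$ where all cluster constraints hold. It contains the *family variable polytope* $P_{\mathrm F}$, the convex hull of the permitted acyclic digraphs.

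When $\kappa=1$, the polytopes $P_{\mathrm F}$ and $P_{\mathrm{CLUSTER}}$ coincide (Edmonds, 1967) and have a flow formulation of polynomial size (Wong, 1984). The value $\kappa=2$ in our results is therefore the smallest possible.

## 3. Relaxations Stronger than the Cluster Polytope

We consider two ways of strengthening the cluster polytope. The first adds inequalities in the family variables, and the second allows auxiliary variables and semidefinite constraints.

### 3.1 Polymatroid Inequalities

A *polymatroid* on $V$ is a nondecreasing submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. We write unions by juxtaposition, omit braces around single elements, and put
$$h(A\mid S)=h(AS)-h(S),\qquad I(A;B\mid S)=h(A\mid S)-h(A\mid BS).$$
An empty condition $S$ is omitted.

**Definition 1.** The *polymatroid inequality* of $h$ is
$$s_x(h):=\sum_{i\in V}\sum_{J\in\mathcal P(i)}x_{i\leftarrow J}\,h(i\mid J)-h(V)\ \ge\ 0 .$$
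We write $P_{\mathrm{PM}}$ for the set of $x\in P_{\mathrm G}$ satisfying all polymatroid inequalities.

These inequalities hold for acyclic digraphs: expand $h(V)$ along a topological order and apply submodularity. The *step function* $h_C(S)=\min(|S\cap C|,1)$ gives $s_x(h_C)=\sigma_C(x)-1$. Hence
$$P_{\mathrm F}\subseteq P_{\mathrm{PM}}\subseteq P_{\mathrm{CLUSTER}} .$$
The functions $\min(|S\cap C|,k)$ give the $k$-cluster inequalities, and rank functions of connected matroids on subsets of $V$ give the inequalities of Studený (2015).

More generally, Cussens, Haws, and Studený (2017, Theorem 1 and Lemma 7) show that every score-equivalent facet of the polytope with all parent sets permitted is defined by an inequality
$$\sum_{i,J}x_{i\leftarrow J}\bigl(g(iJ)-g(J)\bigr)\le g(V),$$
where $g$ is supermodular and vanishes on sets of size at most one. This is the inequality of the polymatroid $h(S)=M|S|-g(S)$ for large $M$. Points of $P_{\mathrm{PM}}$ thus satisfy all score-equivalent facet inequalities.

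### 3.2 Semidefinite Formulations

**Definition 2.** A *semidefinite formulation of size $r$* of a set $Q$ is a description
$$Q=\{x\mid \exists u:\ (x,u)\in\mathcal L,\ \mathcal A(x,u)\succeq0\},$$
where $\mathcal L$ is an affine space and $\mathcal A$ is an affine map into the real symmetric $r\times r$ matrices.

A linear program with $r$ inequalities is the diagonal case. The *psd rank* of a nonnegative matrix $M$ is the least $r$ for which $M_{ab}=\operatorname{tr}(A_aB_b)$ with real positive semidefinite $r\times r$ matrices $A_a,B_b$. We use one direction of the factorisation theorem (Gouveia, Parrilo, & Thomas, 2013; Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015).

**Lemma 3.** *Suppose $Q$ has a semidefinite formulation of size $r$. If the points $x^a$ lie in $Q$ and the affine functions $\ell_b$ are nonnegative on $Q$, then the matrix $(\ell_b(x^a))$ has psd rank at most $r+1$.*

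*Proof.* Replace $\mathcal L$ by the affine hull of the feasible pairs $(x,u)$. Compress $\mathcal A$ to its range at a relative interior point of the feasible set. The formulation is now strictly feasible. By semidefinite duality, $\ell_b(x)=\operatorname{tr}(\mathcal A(x,u)B_b)+\beta_b$ on $\mathcal L$ for some $B_b\succeq0$ and $\beta_b\ge0$. Choose a feasible pair $(x^a,u^a)$ for each $a$, and use the factors $\mathcal A(x^a,u^a)\oplus(1)$ and $B_b\oplus(\beta_b)$. ∎

## 4. Computational Complexity of Separation beyond Cluster Constraints

This section shows that no class of polymatroid inequalities containing the cluster constraints is easy to separate, unless P = NP. We begin by turning linear expressions in $h$ into points of the digraph polytope.

**Lemma 4.** *Let*
$$\Phi(h)=\sum_t a_t\,h(i_t\mid J_t)-\sum_{t'} b_{t'}\,h(K_{t'})$$
*be an expression over a set $N$, with positive integer coefficients, $i_t\notin J_t$, $|J_t|\le2$ and $1\le|K_{t'}|\le2$. Let $\omega$ be the sum of all the coefficients $a_t,b_{t'}$, and let $V=N\cup\{*\}$ for a new node $*$. In polynomial time one can construct $x\in P_{\mathrm G}$, with $\kappa\le2$ and $\omega x$ integral, such that the following hold.*

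1. *If $C\subseteq N$ and $\Phi(h_C)<0$, then $x$ violates the constraint of the cluster $C\cup\{*\}$.*
2. *If $\Phi\ge0$ for all polymatroids on $N$, then $x\in P_{\mathrm{PM}}$.*
3. *If $\Phi\ge0$ for all matroid rank functions on $N$, then $s_x(h)\ge0$ for all matroid rank functions $h$ on $V$.*

*Proof.* Start with the digraph in which $*$ has no parents and is the only parent of every other node. For each $t$, move weight $a_t/\omega$ from $i_t\leftarrow\{*\}$ to $i_t\leftarrow J_t$. For each $t'$, move weight $b_{t'}/\omega$ from $*\leftarrow\emptyset$ to $*\leftarrow K_{t'}$. This gives a point $x\in P_{\mathrm G}$. Since $h(*\mid K)-h(*)=h(K\mid *)-h(K)$, we have
$$s_x(h)=s_0(h)+\frac1\omega\Bigl(\Phi(h)-\sum_ta_th(i_t\mid *)+\sum_{t'}b_{t'}h(K_{t'}\mid *)\Bigr), \tag{2}$$
where $s_0(h)=h(*)+\sum_{i\in N}h(i\mid *)-h(V)$.

For $h=h_{C\cup\{*\}}$, the term $s_0$ and all terms conditioned on $*$ vanish. Also $\Phi(h_C)<0$ forces $C\ne\emptyset$. This proves the first claim.

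For the other two, replace $h$ by $S\mapsto h(S)-\sum_{i\in S}h(i\mid V\setminus i)$. This standard operation preserves polymatroids and matroid rank functions, and by the convexity constraints it does not change $s_x(h)$. Afterwards, for each $i\in N$,
$$h(V)=h(V\setminus i)\le h(*)+\sum_{j\in N\setminus i}h(j\mid *),$$
so $s_0(h)\ge h(i\mid *)$. As $\sum_ta_t\le\omega$, equation (2) gives $s_x(h)\ge\Phi(h)/\omega$. ∎

The reduction uses three standard inequalities for polymatroids:
$$h(u\mid S)\le h(u\mid Sp)+h(u\mid Sq)+I(p;q\mid S), \tag{3}$$
$$I(p;q\mid S)\le I(p;q\mid T)+h(T\mid S)+h(S\mid T), \tag{4}$$
$$I(p;q\mid AB)\le I(p;q)+h(A\mid p)+h(B\mid q). \tag{5}$$
Inequality (3) is a rearrangement of $h(Sup)+h(Suq)\ge h(Spq)+h(Su)$. For (4), combine the chain rule bounds
$$I(p;q\mid S)\le I(p;qT\mid S)\le h(T\mid S)+I(p;q\mid ST),$$
$$I(p;q\mid ST)\le I(p;qS\mid T)\le I(p;q\mid T)+h(S\mid T).$$
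For (5), use $I(p;q\mid AB)\le I(pA;qB)\le h(pA)+h(qB)-h(pq)$.

**Theorem 5.** *Given a rational point $x\in P_{\mathrm G}$ with $\kappa\le2$, it is NP-hard to distinguish the case $x\notin P_{\mathrm{CLUSTER}}$ from the case $x\in P_{\mathrm{PM}}$. Hence separation is NP-hard for every class of polymatroid inequalities that contains the cluster constraints. If the class uses only matroid rank functions, separation is strongly NP-hard.*

*Proof.* We reduce from 3SAT. Let the formula have $m$ variables, and let $p_j,q_j$ be the two literals of variable $j$. Each clause contains three distinct variables. Every element of $N$ will stand for a Boolean formula. The elements, and a sum $E(h)$ of nonnegative terms, are as follows.

1. There is an element $u$, standing for *true*, and an element for each literal. For each $j$, the sum $E$ contains $I(p_j;q_j)=h(p_j)+h(q_j)-h(p_jq_j)$.
2. For each clause $\ell_1\vee\ell_2\vee\ell_3$ there is an element $c$, standing for $\ell_1\vee\ell_2$. The sum $E$ contains $h(c\mid\ell_1\ell_2)+h(u\mid c\,\ell_3)$.
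3. For each $j$ and each literal $\ell$ of an earlier variable there are elements $a_{\ell j}$ and $b_{\ell j}$, standing for $\ell\wedge p_j$ and $\ell\wedge q_j$. The sum $E$ contains
$$h(a_{\ell j}\mid\ell)+h(b_{\ell j}\mid\ell)+h(\ell\mid a_{\ell j}b_{\ell j})+h(a_{\ell j}\mid p_j)+h(b_{\ell j}\mid q_j).$$

Apply Lemma 4 to $\Phi(h)=2^{m+1}E(h)-h(u)$.

Suppose first that the formula has a satisfying assignment, and let $C$ be the set of elements that it makes true. The term $h_C(i\mid J)$ is nonzero only when $i$ is true and all members of $J$ are false. This happens for none of the terms in items 2 and 3. Exactly one of $p_j,q_j$ is true, so $I(p_j;q_j)=0$ as well. Thus $\Phi(h_C)=-1$, and $x$ violates a cluster constraint.

Now suppose that the formula is unsatisfiable, and let $h$ be any polymatroid on $N$. Call $S$ a *$j$-selection* if it consists of one literal of each of the first $j$ variables. Let $e_j$ be the maximum of $h(u\mid S)$ over all $j$-selections.

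If $S$ is an $m$-selection, the assignment making all its literals false falsifies some clause. The three literals of that clause lie in $S$. The terms of item 2 then give $e_m\le E(h)$.

Next let $S$ be a $(j-1)$-selection, and put $A=\{a_{\ell j}\mid\ell\in S\}$ and $B=\{b_{\ell j}\mid\ell\in S\}$. By (4) and (5),
$$I(p_j;q_j\mid S)\le I(p_j;q_j)+h(A\mid p_j)+h(B\mid q_j)+h(AB\mid S)+h(S\mid AB).$$
By submodularity, the five summands are bounded by disjoint groups of terms of $E$. So $I(p_j;q_j\mid S)\le E(h)$, and (3) yields $e_{j-1}\le2e_j+E(h)$. It follows that
$$h(u)=e_0\le(2^{m+1}-1)E(h). \tag{6}$$
Hence $\Phi(h)\ge0$, and $x\in P_{\mathrm{PM}}$.

For the last claim, use $\Phi(h)=E(h)-h(u)$ instead, so that $\omega$ is polynomially bounded. The satisfiable case is unchanged. In the unsatisfiable case, a matroid rank function has either $E(h)\ge1\ge h(u)$ or $E(h)=0$, and then $h(u)=0$ by (6). Part 3 of Lemma 4 applies. ∎

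One would like to replace $P_{\mathrm{PM}}$ by $P_{\mathrm F}$ and so cover all valid inequalities. There is an obstacle to doing this by a reduction.

**Proposition 6.** *If distinguishing $x\notin P_{\mathrm{CLUSTER}}$ from $x\in P_{\mathrm F}$ is NP-hard under many-one reductions, then NP = coNP.*

*Proof.* Both cases have short certificates. For the first, give a cluster. For the second, Carathéodory's theorem gives polynomially many acyclic digraphs whose convex hull contains $x$, and this can be checked by linear programming. ∎

## 5. Semidefinite Relaxations That Imply the Cluster Constraints

We now prove an unconditional lower bound for every convex set between $P_{\mathrm F}$ and $P_{\mathrm{CLUSTER}}$. Section 5.1 finds a structured matrix among the values $\sigma_C(x)$. Section 5.2 shows that the function generating this matrix is far from every low-degree sum of squares. Section 5.3 converts such a statement into a bound on psd rank, and Section 5.4 assembles the result.

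### 5.1 Cluster Constraints and Pattern Matrices

Let $f$ be a function on $\{0,1\}^m$ and let $k$ be a positive integer. A *selector* is a sequence $S=((i_j,s_j))_{j\in[m]}$ with $i_j\in[k]$ and $s_j\in\{\pm1\}$. For $y\in\{\pm1\}^{m\times k}$, let $y_S\in\{0,1\}^m$ have $j$th entry $1$ exactly when $y_{j,i_j}=s_j$. The *pattern matrix* $M_k^f$ has entries $M_k^f(S,y)=f(y_S)$.

Let $G$ be an acyclic digraph on $[m]$ in which each vertex has at most two parents, and fix a vertex $o$. For $z\in\{0,1\}^m$ define
$$v_G(z)=(1-z_o)+\bigl|\{j\mid z_j=1\text{ and }z_{j'}=0\text{ for all parents }j'\text{ of }j\}\bigr| .$$
Then $1\le v_G\le m+1$. This function counts the violated clauses of the pebbling formula of $G$. Composing such formulas with selectors goes back to Raz and McKenzie (1999). Matrices that count violations in this way were used in extension complexity by Hrubeš (2012) and by Göös, Jain, and Watson (2018).

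**Lemma 7.** *If $n\ge2mk+1$, there are acyclic digraphs $x^S$ on $V$ with at most two parents per node, and clusters $C_y$, such that $\sigma_{C_y}(x^S)=v_G(y_S)$ for all $S$ and $y$.*

*Proof.* Name one node $*$, and name $2mk$ others $(j,i,s)$ with $j\in[m]$, $i\in[k]$ and $s\in\{\pm1\}$. In $x^S$, place a copy of $G$ on the selected nodes $(j,i_j,s_j)$. Give $*$ the single parent $(o,i_o,s_o)$, and give every remaining node the single parent $*$. This digraph is acyclic.

Let $C_y=\{*\}\cup\{(j,i,s)\mid y_{j,i}=s\}$. The $j$th selected node lies in $C_y$ exactly when $(y_S)_j=1$. So $*$ contributes the first term of $v_G(y_S)$ to $\sigma_{C_y}(x^S)$, and the selected nodes contribute the second. All other nodes have the parent $*\in C_y$ and contribute nothing. ∎

### 5.2 A Signed Measure That Is Nonnegative on Squares

For a real function $\psi$ on a finite set, viewed as a signed measure, write $\psi[g]=\sum_z\psi(z)g(z)$ and $\|\psi\|_1=\sum_z|\psi(z)|$.

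We build $G$ from layers, and exploit the fact that a polynomial of low degree cannot reliably detect whether a layer contains a one. Göös et al. (2022) used this fact on layered digraphs to separate Resolution from Sherali–Adams proofs with small coefficients. Their theorem concerns a linear proof system, whereas we need nonnegativity on squares. A sum-of-squares lower bound for a different encoding of acyclicity, the ordering principle, is due to Potechin (2020).

The first lemma is a variant of the dual polynomial for OR of Špalek (2008).

**Lemma 8.** *Let $d,L$ be positive integers and $W=112Ld^2$. There is a signed measure $\xi$ on $\{0,1\}^W\setminus\{0\}$ such that*

1. *$\xi[1]=1$, and $\xi\bigl[\prod_{u\in U}X_u\bigr]=0$ whenever $1\le|U|\le2d$;*
2. *$\|\xi\|_1\le1+1/(2L)$;*
3. *$\sum_X|\xi(X)|\,|X|\le10d$, where $|X|$ is the number of ones in $X$.*

*Proof.* Put $a_0=1$ and $a_j=28Lj^2$ for $1\le j\le2d$. Let $\xi_j=\prod_{i\ne j}a_i/(a_i-a_j)$. By Lagrange interpolation, $\sum_j\xi_jp(a_j)=p(0)$ for all polynomials $p$ of degree at most $2d$.

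Spread the weight $\xi_j$ uniformly over the strings with $a_j$ ones. The average of $\prod_{u\in U}X_u$ over the strings with $a$ ones is $\binom a{|U|}/\binom W{|U|}$. This is a polynomial in $a$ of degree $|U|$, and it vanishes at $0$ if $U\neq\emptyset$. This proves the first claim.

For $j\ge1$,
$$|\xi_j|=\frac1{a_j-1}\cdot\frac{2\,((2d)!)^2}{(2d-j)!\,(2d+j)!}\le\frac4{a_j}.$$
Hence $\sum_{j\ge1}|\xi_j|\le1/(4L)$. Since $\xi_0=1-\sum_{j\ge1}\xi_j$, the second claim follows. Finally, $\sum_j|\xi_j|a_j\le2+8d\le10d$. ∎

**Proposition 9.** *For every positive integer $d$ there are a digraph $G$ as in Section 5.1, with $m=O(d^{22})$ vertices, and a signed measure $\psi$ on $\{0,1\}^m$ such that*
$$\|\psi\|_1\le3,\qquad \psi[v_G-1/d]\le-\frac1{2d},\qquad \psi[g^2]\ge0\ \text{ for all polynomials $g$ of degree at most $d$.}$$

*Proof.* Put $R=2\cdot360^2d^5$ and $L=R(d+1)$, and take $W$ and $\xi$ from Lemma 8.

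*The digraph.* The vertices are the triples $(t,u,v)$ with $0\le t\le L$ and $u,v\in[W]$. We call $t$ the *layer*. The parents of $(t,u,v)$ are $(t,u,v-1)$ if $v>1$, and $(t+1,v,W)$ if $t<L$. Set $o=(0,1,W)$. This digraph is acyclic and has $m=(L+1)W^2=O(d^{22})$ vertices.

Given nonzero strings $X_1,\dots,X_L\in\{0,1\}^W$, let $X_0$ and $X_{L+1}$ be the all-ones string, and define
$$z_{t,u,v}=X_{t,u}\cdot\max_{v'\le v}X_{t+1,v'}. \tag{7}$$
Then $z_{t,u,W}=X_{t,u}$, and in particular $z_o=1$. If $t<L$ and $z_{t,u,v}=1$, then either $X_{t+1,v}=1$, or $v>1$ and $z_{t,u,v-1}=1$. In both cases $(t,u,v)$ has a parent of value one. In layer $L$, the vertices counted by $v_G$ are the $(L,u,1)$ with $X_{L,u}=1$. Therefore
$$v_G(z)=|X_L|. \tag{8}$$

*The measure.* Let $\mu=|\xi|/\|\xi\|_1$, a probability distribution. Split $\{1,\dots,L\}$ into $R$ *windows* $\{T,\dots,T+d\}$, each named by its first element $T$. For each window let
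$$\nu_T=\mu^{\otimes(T-1)}\otimes\xi^{\otimes(L-T+1)},$$
a signed measure on $(X_1,\dots,X_L)$. Since $\|\xi\|_1^L\le2$, we have $|\nu_T|\le2\mu^{\otimes L}$ pointwise. Let $\psi$ be the image under (7) of
$$\frac1R\sum_T\nu_T+\frac1{20d^2}\,\mu^{\otimes L}.$$
Then $\|\psi\|_1\le3$ and $\psi[1]\ge1$. By (8) and Lemma 8, each $\nu_T$ gives $v_G$ the value $0$, and $\mu^{\otimes L}$ gives it a value of at most $10d$. Thus $\psi[v_G]\le1/(2d)$, which proves the second inequality.

*Squares.* Say that a monomial in $z$ *touches* layer $t$ if it contains a variable of that layer. We use the following observation twice.

> (†) Suppose a monomial of degree at most $2d$ touches layer $t\ge1$ but not layer $t-1$. Then integrating it over $X_t$ against $\xi$ gives zero.

Indeed, by (7) such a monomial depends on $X_t$ only through a factor $\prod_{u\in U}X_{t,u}$ with $1\le|U|\le2d$.

Let $g$ have degree at most $d$, and regard it as a function of $X_1,\dots,X_L$. Let $K_Tg$ be obtained by integrating the strings $X_T,\dots,X_{T+d}$ against $\xi$. Let $E_Tg$ be obtained by integrating them against $\mu$.

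A monomial of $g$ cannot touch all $d+1$ layers of the window. So if it touches layer $T+d$, it is annihilated by $K_T$, by (†). Any other monomial is the product of a function of $X_1,\dots,X_{T+d}$ and a monomial in the layers after $T+d$. Hence
$$K_Tg=\sum_M\varphi_M(X_1,\dots,X_{T-1})\,M,$$
where $M$ ranges over monomials of degree at most $d$ in the layers after $T+d$. Now square this expression. Every nonconstant product $MM'$ integrates to zero, by (†) applied to the first layer it touches. Only the constant monomial remains, and so
$$\nu_T[(K_Tg)^2]=\mu^{\otimes(T-1)}[\varphi_1^2]\ge0. \tag{9}$$

Let $\|\cdot\|$ be the norm of $L^2(\mu^{\otimes L})$. The operator $K_T$ has norm at most $2$ and fixes $E_Tg$. Hence $\|g-K_Tg\|\le3\|g-E_Tg\|$ and $\|g+K_Tg\|\le3\|g\|$. By (9) and the Cauchy–Schwarz inequality,
$$\nu_T[g^2]\ge\nu_T\bigl[g^2-(K_Tg)^2\bigr]\ge-18\,\|g-E_Tg\|\,\|g\|. \tag{10}$$

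Each monomial of $g$ depends on at most $2d$ of the strings $X_t$. In the orthogonal (Efron–Stein) decomposition $g=\sum_{U\subseteq[L]}g_U$ with respect to $\mu^{\otimes L}$, only sets with $|U|\le2d$ therefore occur (see O'Donnell, 2014, Section 8.3). Moreover, $\|g-E_Tg\|^2$ is the sum of $\|g_U\|^2$ over the sets $U$ that meet window $T$. The windows are disjoint, so
$$\sum_T\|g-E_Tg\|^2\le2d\,\|g\|^2.$$
Averaging (10) now gives
$$\frac1R\sum_T\nu_T[g^2]\ge-18\sqrt{2d/R}\;\|g\|^2=-\frac{\|g\|^2}{20d^2}.$$
This is exactly compensated by the last term in the definition of $\psi$. Hence $\psi[g^2]\ge0$. ∎

### 5.3 Lifting to Positive Semidefinite Rank

Lee, Raghavendra, and Steurer (2015) showed how to turn measures that are nonnegative on squares into psd rank bounds for pattern matrices. In their theorem, the size of the pattern matrix must grow with the maximum density of the measure relative to the uniform distribution. For our measure this density is exponentially large, so we prove a version that depends only on $\|\psi\|_1$.

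We keep their plan of normalising a factorisation, testing it with a matrix-valued function, and reducing the degree of that function by a random selector. The additional step is to take a rational test function on a torus and to control its degree by analyticity.

**Theorem 10.** *Let $f:\{0,1\}^m\to[0,1]$, let $d$ be a positive integer, and let $0<\varepsilon\le1$. Suppose that $\|\psi\|_1=1$, that $\psi[f]\le-\varepsilon$, and that $\psi[g^2]\ge0$ for all $g$ of degree at most $d$. If $k\ge(12800\,d\,m^3/\varepsilon^2)^2$, then the psd rank $r$ of $M_k^f$ satisfies*
$$r^3>\varepsilon\,2^d/480 .$$

*Proof.* Put
$$\eta=\varepsilon/8,\qquad q=d\lceil3/\eta\rceil,\qquad\tau=2m/\varepsilon,\qquad\rho=\frac1{128\,q\,m\,\tau}.$$
Since $q\le25d/\varepsilon$, the assumption on $k$ gives $\rho^2k\ge4m^2$. For matrices, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm.

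*Step 1: normalisation.* Write $f(y_S)=\operatorname{tr}(A_SB_y)$ with positive semidefinite $r\times r$ factors. We rescale them in the spirit of Briët, Dadush, and Pokutta (2015). By minimality of $r$, the sum of the $A_S$ is nonsingular. Let $\bar A$ maximise the determinant on their convex hull. Differentiating towards $A_S$ gives $\operatorname{tr}(\bar A^{-1}A_S)\le r$. Also $\operatorname{tr}(\bar AB_y)\le1$, being an average of values of $f$. Replacing $A_S$ by $\bar A^{-1/2}A_S\bar A^{-1/2}$ and $B_y$ by $\bar A^{1/2}B_y\bar A^{1/2}$, we obtain
$$\operatorname{tr}A_S\le r,\qquad\operatorname{tr}B_y\le1 .$$

*Step 2: passing to a torus.* Let $\theta$ be uniform in $(\mathbb R/2\pi\mathbb Z)^{m\times k}$, and let $y(\theta)$ be the matrix of signs of the $\cos\theta_{j,i}$. Let $S$ be a uniformly random selector. Define
$$w(a)=\frac2{1+e^{-\tau a}},\qquad w_{z,S}(\theta)=\prod_{j=1}^mw\bigl((2z_j-1)\,s_j\cos\theta_{j,i_j}\bigr).$$
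Since $w(a)+w(-a)=2$, each factor is a probability density in its angle, and $\mathbb E_S\,w_{z,S}(\theta)=1$ for every $\theta$. Under the density $w_{z,S}$, the probability that $(y(\theta)_S)_j\ne z_j$ is at most
$$\frac2\pi\int_0^{\pi/2}e^{-\tau\sin\phi}\,d\phi\le\frac1\tau .$$
So $y(\theta)_S=z$ except with probability at most $\varepsilon/2$.

Define the symmetric matrices
$$F(\theta)=\sum_z\psi(z)\,\mathbb E_S\bigl[w_{z,S}(\theta)A_S\bigr],\qquad H(\theta)=\mathrm{Id}+\sum_z|\psi(z)|\,\mathbb E_S\bigl[w_{z,S}(\theta)A_S\bigr].$$
They satisfy $H\succeq\mathrm{Id}$, $\operatorname{tr}H\le2r$ and $-H\preceq F\preceq H$. The factorisation gives
$$\mathbb E_\theta\operatorname{tr}(FB_{y(\theta)})\le-\varepsilon/2,\qquad\mathbb E_\theta\operatorname{tr}(HB_{y(\theta)})\le2 .$$
Let $\lambda(\theta)\in[0,1]$ be the least $\lambda\ge0$ with $F(\theta)+\lambda H(\theta)\succeq0$. Then
$$\varepsilon/2\le\mathbb E_\theta\bigl[\lambda\operatorname{tr}(HB_{y(\theta)})\bigr]\le2\eta+2r\Pr[\lambda>\eta],$$
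and so
$$\Pr[\lambda>\eta]\ge\eta/r. \tag{11}$$

*Step 3: the test function.* Let
$$Z(\theta)=\bigl(\mathrm{Id}-H(\theta)^{-1}F(\theta)\bigr)^q,\qquad Y=H^{-1/2}FH^{-1/2}.$$
The eigenvalues of $Y$ lie in $[-\lambda,1]$, and $-\lambda$ is one of them when $\lambda>0$. We have $Z=H^{-1/2}(\mathrm{Id}-Y)^qH^{1/2}$. Computing the trace in an orthonormal eigenbasis of $Y$, and using $H\succeq\mathrm{Id}$ and $\operatorname{tr}H\le2r$, gives
$$\operatorname{tr}(Z^{\mathsf T}FZ)=\operatorname{tr}\bigl(HY(\mathrm{Id}-Y)^{2q}\bigr)\le2r-\lambda(1+\lambda)^{2q}. \tag{12}$$

*Step 4: analyticity.* Let $\theta'=\theta+\mathrm i v$, where all entries of the real matrix $v$ have absolute value at most $\rho$. Each cosine then changes by at most $2\rho$. For real $a$ and complex $\zeta$ with $|\zeta|\le2\rho$,
$$\Bigl|\frac{w(a)}{w(a+\zeta)}-1\Bigr|\le|e^{-\tau\zeta}-1|\le4\tau\rho .$$
Hence $|w(a+\zeta)/w(a)-1|\le8\tau\rho$. Multiplying $m$ such factors gives
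$$\Bigl|\frac{w_{z,S}(\theta')}{w_{z,S}(\theta)}-1\Bigr|\le\beta,\qquad\text{where }\beta:=16m\tau\rho=\frac1{8q}.$$

If matrices $G_a\succeq0$ satisfy $\sum_aG_a\preceq\mathrm{Id}$, and $|c_a|\le\beta$ for complex $c_a$, then $\|\sum_ac_aG_a\|\le\beta$ by Cauchy–Schwarz. So, with $H$, $Y$ and $\lambda$ evaluated at the real point $\theta$,
$$H^{-1/2}H(\theta')H^{-1/2}=\mathrm{Id}+\Delta_1,\qquad H^{-1/2}F(\theta')H^{-1/2}=Y+\Delta_2,\qquad\|\Delta_1\|,\|\Delta_2\|\le\beta .$$
In particular $H(\theta')$ is invertible, so $Z$ is holomorphic on a neighbourhood of this closed strip. Moreover,
$$H^{1/2}Z(\theta')H^{-1/2}=\bigl((\mathrm{Id}+\Delta_1)^{-1}(\mathrm{Id}-Y+\Delta_1-\Delta_2)\bigr)^q .$$
The matrix being raised to the power $q$ has norm at most $(1+\lambda+2\beta)/(1-\beta)\le(1+\lambda)(1+4\beta)$. Since $(1+4\beta)^{2q}\le e$ and $\mathrm{Id}\preceq H\preceq2r\,\mathrm{Id}$, we get
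$$\|Z(\theta')\|_F^2\le6r^2(1+\lambda(\theta))^{2q}.$$

Put $\Lambda^2=6r^2\,\mathbb E_\theta(1+\lambda)^{2q}$, and expand $Z(\theta)=\sum_{\alpha\in\mathbb Z^{m\times k}}\widehat Z(\alpha)e^{\mathrm i\langle\alpha,\theta\rangle}$. Parseval's identity for $\theta\mapsto Z(\theta+\mathrm iv)$ gives
$$\sum_\alpha\|\widehat Z(\alpha)\|_F^2\,e^{-2\langle\alpha,v\rangle}\le\Lambda^2.$$
Average this over $v\in\{\pm\rho\}^{m\times k}$, and use $\cosh(2\rho a)\ge1+2\rho^2$ for nonzero integers $a$. If $n_j(\alpha)$ denotes the number of nonzero entries in row $j$ of $\alpha$, the result is
$$\sum_\alpha\|\widehat Z(\alpha)\|_F^2\prod_{j=1}^m(1+2\rho^2)^{n_j(\alpha)}\le\Lambda^2. \tag{13}$$

*Step 5: degree reduction.* For a selector $S$ and $U\subseteq[m]$, let $Z_{S,U}$ be the sum of the Fourier terms of $Z$ with $\{j\mid\alpha_{j,i_j}\ne0\}=U$. This function is real, and it does not depend on $\theta_{j,i_j}$ for $j\notin U$.

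A given $\alpha$ contributes to $Z_{S,U}$ with probability at most $\prod_{j\in U}(n_j(\alpha)/k)$ over $S$. Since $2\rho^2n_j\le(1+2\rho^2)^{n_j}$, inequality (13) gives
$$\mathbb E_{S,\theta}\|Z_{S,U}\|_F^2\le\Lambda^2(2\rho^2k)^{-|U|}.$$
Now insert the weight $w_{z,S}$. Its factors with $j\notin U$ integrate to $1$, and the others are at most $2$. So, for every $z$,
$$\bigl(\mathbb E_{S,\theta}\,w_{z,S}\|Z_{S,U}\|_F^2\bigr)^{1/2}\le\Lambda(\rho^2k)^{-|U|/2}\le\Lambda(2m)^{-|U|}.$$
Write $Z=Z_S^{\mathrm{lo}}+Z_S^{\mathrm{hi}}$, where $Z_S^{\mathrm{lo}}=\sum_{|U|\le d}Z_{S,U}$. There are at most $m^j$ sets $U$ of size $j$. By the triangle inequality, the two parts have weighted norms at most $2\Lambda$ and $2^{-d}\Lambda$, respectively.

By the definition of $F$,
$$\mathbb E_\theta\operatorname{tr}(Z^{\mathsf T}FZ)=\sum_z\psi(z)\,\mathbb E_{S,\theta}\bigl[w_{z,S}\|A_S^{1/2}Z\|_F^2\bigr]. \tag{14}$$
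As $\|A_S\|\le r$ and $\|\psi\|_1=1$, replacing $Z$ by $Z_S^{\mathrm{lo}}$ changes the right-hand side by at most $r(4\cdot2^{-d}+4^{-d})\Lambda^2\le5r2^{-d}\Lambda^2$.

After this replacement the right-hand side is nonnegative. To see this, fix $S$, and in the term for $z$ shift $\theta_{j,i_j}$ by $\pi$ for every $j$ with $z_j=0$. The weight becomes $w_{(1,\dots,1),S}(\theta)$, which is positive and independent of $z$. For fixed $\theta$, the shifted $Z_{S,U}$ depends only on the bits $z_j$ with $j\in U$. So each entry of the shifted $A_S^{1/2}Z_S^{\mathrm{lo}}$ is a polynomial of degree at most $d$ in $z$, and $\psi$ is nonnegative on its square.

Thus (14) is at least $-5r2^{-d}\Lambda^2$. Together with (12), this gives
$$\mathbb E_\theta\bigl[(\lambda-30r^32^{-d})(1+\lambda)^{2q}\bigr]\le2r. \tag{15}$$

*Step 6: conclusion.* Suppose that $r^3\le\varepsilon2^d/480$, that is, $30r^32^{-d}\le\eta/2$. The integrand in (15) is then at least $(\eta/2)(1+\eta)^{2q}$ when $\lambda>\eta$, and at least $-(1+\eta/2)^{2q}$ everywhere. By (11),
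$$\frac{\eta^2}{2r}(1+\eta)^{2q}\le2r+(1+\eta/2)^{2q}\le3r(1+\eta/2)^{2q}.$$
We have $(1+\eta)/(1+\eta/2)\ge1+\eta/3$ and $(1+\eta/3)^{\lceil3/\eta\rceil}\ge2$. Therefore $4^d\le6(r/\eta)^2$. But our supposition gives $r/\eta\le r^3/\eta\le2^d/60$, a contradiction. ∎

### 5.4 The Lower Bound

We can now state the main result of this section.

**Theorem 11.** *Let $c=1/250$ and let $n$ be sufficiently large. Consider $n$ nodes, with all parent sets of size at most two permitted. Suppose that $Q\supseteq P_{\mathrm F}$ and that*
$$\sigma_C(x)\ge n^{-c}\qquad\text{for all }x\in Q\text{ and all clusters }C .$$
*Then every semidefinite formulation of $Q$ has size at least $2^{n^c}$. In particular, this holds whenever $P_{\mathrm F}\subseteq Q\subseteq P_{\mathrm{CLUSTER}}$.*

*Proof.* For a positive integer $d$, take $G$, $m$ and $\psi$ from Proposition 9, and put
$$f=\frac{v_G-1/d}{m+1},\qquad\varepsilon=\frac1{6d(m+1)},\qquad k=\bigl\lceil(12800\,d\,m^3/\varepsilon^2)^2\bigr\rceil .$$
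Then $f$ and $\psi/\|\psi\|_1$ satisfy the hypotheses of Theorem 10. We have $m=O(d^{22})$, $1/\varepsilon=O(d^{23})$ and $k=O(d^{226})$. So we can choose $d=\Theta(n^{1/248})$ with $2mk+1\le n$. For large $n$ this gives $1/d\le n^{-c}$.

The digraphs $x^S$ of Lemma 7 lie in $Q$, and the affine functions $(\sigma_{C_y}-1/d)/(m+1)$ are nonnegative on $Q$. Their values at the $x^S$ form the matrix $M_k^f$. If $Q$ has a formulation of size $r$, then Lemma 3 and Theorem 10 give
$$(r+1)^3>\varepsilon2^d/480 .$$
Hence $r\ge2^{\Omega(n^{1/248})}$, which exceeds $2^{n^c}$ for large $n$. ∎

The cluster polytope itself is described by $2^{O(n)}$ inequalities, so the size bound is optimal up to the value of $c$.

**Remark 12.** Acyclicity also has IP formulations of polynomial size, for example through binary variables encoding a node order. Applying $t$ rounds of the Sherali–Adams, Lovász–Schrijver or Lasserre hierarchy to such a formulation gives a relaxation of $P_{\mathrm F}$ of size $n^{O(t)}$. By Theorem 11, $\Omega(n^c/\log n)$ rounds are needed before the cluster constraints are implied.

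## 6. Conclusions

We asked whether the NP-hardness of separating cluster constraints can be avoided by passing to a stronger relaxation. Adding $k$-cluster, matroid or other score-equivalent facet inequalities leaves separation NP-hard. Allowing arbitrary valid inequalities, auxiliary variables and semidefinite constraints does not give a small formulation either: the size must be $2^{n^{\Omega(1)}}$, so BNSL has no analogue of the theta body. Both results hold already for parent sets of size two.

Three questions remain. The exponent in Theorem 11 is small, and we have not tried to optimise it. For general polymatroid inequalities, the reduction in Theorem 5 uses numbers written in binary, so strong NP-hardness is proved only for the matroid classes. Finally, Theorem 11 concerns formulations, and it does not exclude a polynomial-time algorithm of another kind that distinguishes points of $P_{\mathrm F}$ from points outside $P_{\mathrm{CLUSTER}}$. By Proposition 6, this last problem is not NP-hard under many-one reductions unless NP = coNP.
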